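\documentclass[aps,pre,twocolumn,floatfix]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Spectral limits of dense networks with non-overlapping triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Networks in which every edge belongs to exactly one triangle are a standard setting for isolating the effects of clustering. Random matrix calculations predict that, at large degree $k$, their adjacency spectrum consists of a slightly skewed semicircle and one leading eigenvalue. Here we determine how fast $k$ can grow with the number of nodes $N$ before this picture fails for every regular network of this kind. The largest degree compatible with the semicircle law and with a second eigenvalue at the edge of the band is $N^{4/5-o(1)}$. If outliers below the band are also forbidden, it is $N^{2/3-o(1)}$. The exponent $4/5$ comes from the bound $\lambda_2\geq(1/2-o(1))k^3/N^2$, valid for $k\gg\sqrt N$. For arbitrary degree sequences with mean $k\gg N^{2/3}$, we prove that the modularity is at least of order $k^2/N^2$ whenever the triangles share no edges and cover a fixed positive fraction of them. Networks built on generalized quadrangles attain both bounds, up to a factor $N^{o(1)}$, at every degree exponent from $4/5$ to $1$.
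\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about synchronization and spreading in networks is phrased in terms of a few extreme eigenvalues~\cite{arenas,pastor}. To learn what one structural feature does to such processes, one would like to vary it while leaving all others untouched. For triangles this is delicate, since adding them tends to create communities and correlations between degrees. The model of Newman and Miller~\cite{newman09,miller} avoids much of this difficulty by using triangles that essentially never share an edge, which places it in the weak clustering regime~\cite{serrano}.

Peron, Ji, Kurths and Rodrigues~\cite{peron} computed the spectrum of this model at large degree. For homogeneous networks of mean degree $k$ made only of triangles, they found that the Stieltjes transform $g(\lambda)$ of the spectrum of the modularity matrix satisfies
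\begin{equation}
\lambda=1/g+kg+kg^2 .
\label{eq:cubic}
\end{equation}
The resulting density is skewed to the right and approaches the semicircle on $[-2\sqrt k,2\sqrt k]$ as $k$ grows. Only the leading adjacency eigenvalue lies outside the band. In particular, no second eigenvalue detaches from its upper edge, which would be the spectral signature of modular structure~\cite{nadakuditi}. They concluded that the influence of non-overlapping triangles fades as networks become denser.

Subsequent work has refined this picture for sparse networks~\cite{newman19,pham}. At fixed degree, the smallest possible second eigenvalue of large regular networks with one triangle per edge is known to be $1+2\sqrt{k-2}$~\cite{chapman}. Less is known about how far the picture extends in the dense direction. The random model cannot answer this question, because each of its edges acquires about $k^2/N$ accidental triangles, $N$ being the number of nodes. Yet much denser networks with exactly one triangle per edge exist: Ruzsa and Szemer\'edi~\cite{ruzsa} obtained $k=N^{1-o(1)}$ from Behrend's sets without arithmetic progressions~\cite{behrend}.

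Two lines of research in graph theory bear on the problem. On the one hand, a standard third-moment argument shows that a regular network with few triangles has a large \emph{negative} eigenvalue once $k\gg N^{2/3}$~\cite{krivelevich}. Triangle-free examples due to Alon~\cite{alon} and Conlon~\cite{conlon} reach this degree. A negative eigenvalue, however, is not a sign of communities. On the other hand, the second largest eigenvalue $\lambda_2$ of any regular network with $k\leq0.49N$ is at least of order $\sqrt k$, $N/k$ and $k^{1/3}$ in the three ranges separated by $k=N^{2/3}$ and $k=N^{3/4}$~\cite{balla,ihringer,rst,brst} (for recent related bounds on discrepancy see~\cite{jty,xu}). These bounds also apply to random graphs, so they never force an eigenvalue out of the band.

Here we locate the density at which non-overlapping triangles and the absence of modular structure become incompatible. More precisely, consider $k$-regular networks with exactly one triangle per edge that obey the semicircle law. For $k=N^{\alpha+o(1)}$, with $0<\alpha\leq1$, we show that the smallest possible second eigenvalue is
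\begin{equation}
\lambda_2=\max\left\{\sqrt k,\ k^3/N^2\right\}N^{o(1)} .
\label{eq:tradeoff}
\end{equation}
The lower bound of order $k^3/N^2$ requires only $k\gg\sqrt N$, and not the semicircle law. We also prove a counterpart for the modularity which does not require regularity. The value $\lambda_2=(2+o(1))\sqrt k$ predicted in~\cite{peron} can coexist with the semicircle law up to $k=N^{4/5}e^{-O(\sqrt{\log N})}$, and only if $k=o(N^{4/5})$. Interestingly, this is far beyond the degree $N^{2/3-o(1)}$ at which outliers below the band become unavoidable.

\section{Network model}

We consider simple undirected networks with $N$ nodes, $m\geq1$ edges, degrees $k_i$ and mean degree $k=2m/N$. The eigenvalues of the adjacency matrix $\mathbf A$ are $\lambda_1\geq\dots\geq\lambda_N$. Instead of fixing an ensemble, we keep only the structural constraint behind the model of~\cite{newman09,miller}, and call a network \emph{weakly clustered} if no edge lies in two triangles. If node $i$ belongs to $t_i$ triangles and there are $N_\triangle$ triangles in total, then $2t_i\leq k_i$, and the fraction of edges lying in triangles is
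\begin{equation}
\phi=3N_\triangle/m\leq1 .
\end{equation}

A \emph{triangle network} is a $k$-regular weakly clustered network with $\phi=1$ (a regular locally linear graph). It has no degree-degree correlations, and its transitivity $1/(k-1)$ is the largest allowed. Its modularity matrix is $\mathbf B=\mathbf A-(k/N)\mathbf J$, where $\mathbf J$ is the all-ones matrix, and has eigenvalues $0,\lambda_2,\dots,\lambda_N$. Counting closed walks gives
\begin{equation}
\Tr\mathbf A^2=\Tr\mathbf A^3=Nk .
\label{eq:traces}
\end{equation}
Moreover, $\mathbf A+(k/2)\mathbf I$ is the sum of the all-ones matrices of the triangles, so that
\begin{equation}
\lambda_N\geq-k/2 .
\label{eq:half}
\end{equation}
A sequence of triangle networks with $N\to\infty$ \emph{obeys the semicircle law} if the empirical distribution of the numbers $\lambda_a/\sqrt k$ converges weakly to the density $\sqrt{4-x^2}/2\pi$ on $[-2,2]$.

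We work with the semicircle because the finer information in Eq.~(\ref{eq:cubic}) is lost early. That equation gives the third moment $k$, whereas Eq.~(\ref{eq:traces}) gives $N^{-1}\Tr\mathbf B^3=k-k^3/N$. The two agree asymptotically exactly when $k=o(\sqrt N)$.

For general degrees, let $\omega_i=k_i/2m$ and define, for a symmetric matrix $\mathbf X$,
\begin{equation}
\cE(\mathbf X)=\sum_{i,j}\frac{A_{ij}}{2m}X_{ij},\quad
\cN(\mathbf X)=\sum_{i,j}\omega_i\omega_jX_{ij}.
\end{equation}
Both are averages with respect to probability distributions on pairs of nodes. The modularity $Q\geq0$ is the maximum of $\cE(\mathbf X)-\cN(\mathbf X)$ over all partitions of the nodes, where $X_{ij}$ is $1$ if $i$ and $j$ are in the same part and $0$ otherwise. For a regular network, evaluating $\mathbf B$ on the indicator vectors of the parts gives
\begin{equation}
Q\leq\max\{\lambda_2,0\}/k .
\label{eq:Qupper}
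\end{equation}

Below, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, logarithms are natural, and $C$ is an absolute constant that may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ may have either sign.

\section{Spectra of dense weakly clustered networks}

In this section we prove the lower bounds. Our strategy is as follows. A dense network with few triangles needs large negative eigenvalues to cancel the contribution of $\lambda_1$ to $\Tr\mathbf A^3$. We collect them in a positive semidefinite matrix, whose entries are negative on average over the edges. Squaring the entries yields a positive semidefinite matrix that is larger on edges than on random pairs, which is what modular structure means. Entrywise squaring underlies the Krein conditions for strongly regular graphs, and was used to bound $\lambda_2$ in~\cite{ihringer,rst,brst}.

Let $V'$ be a set of nodes of positive degree. Let $\hat{\mathbf A}$ be the matrix with entries $A_{ij}/\sqrt{k_ik_j}$ for $i,j\in V'$, the degrees being those of the whole network. Denote its eigenvalues by $\mu_a$, its orthonormal eigenvectors by $\mathbf x_a$, and its least eigenvalue by $-\theta$. For a set $I$ of indices of negative eigenvalues, put
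\begin{equation}
\mathbf P=\sum_{a\in I}\mu_a^2\mathbf x_a\mathbf x_a^T,\qquad
\sigma=\sum_{a\in I}|\mu_a|^3 ,
\end{equation}
and define $X_{ij}=P_{ij}^2/(\omega_i\omega_j)$, extended by zero outside $V'$. The matrix $\mathbf X$ has nonnegative entries, and it is positive semidefinite by the Schur product theorem. Note also that $0\leq P_{ii}\leq(\hat{\mathbf A}^2)_{ii}$. We have
\begin{equation}
\sum_{i,j\in V'}\frac{A_{ij}}{2m}\frac{P_{ij}}{\sqrt{\omega_i\omega_j}}
=\Tr\hat{\mathbf A}\mathbf P=-\sigma
\end{equation}
and $\cN(\mathbf X)=\Tr\mathbf P^2=\sum_{a\in I}\mu_a^4$. Applying Jensen's inequality to the first identity and $|\mu_a|\leq\theta$ to the second, we obtain
\begin{equation}
\cE(\mathbf X)\geq\sigma^2,\qquad \cN(\mathbf X)\leq\theta\sigma .
\label{eq:key}
\end{equation}

Let us first apply Eq.~(\ref{eq:key}) to a triangle network, with $V'$ the set of all nodes. Then $\hat{\mathbf A}=\mathbf A/k$, and $\theta\leq1/2$ by Eq.~(\ref{eq:half}). Hence
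\begin{equation}
\Tr\mathbf{BX}=Nk[\cE(\mathbf X)-\cN(\mathbf X)]\geq Nk\,\sigma(\sigma-\tfrac12).
\end{equation}
Let $\eta=\sum_{a\in I}\lambda_a^2/(Nk)\leq1$. Since $P_{ii}\leq1/k$ and $\Tr\mathbf P=\eta N/k$, we have
\begin{equation}
\Tr\mathbf X=N^2\sum_iP_{ii}^2\leq\eta N^3/k^2 .
\end{equation}
Positive semidefiniteness gives $\Tr\mathbf{BX}\leq\max\{\lambda_2,0\}\Tr\mathbf X$. Therefore, whenever $\sigma>1/2$,
\begin{equation}
\lambda_2\geq\frac{\sigma(\sigma-1/2)}{\eta}\,\frac{k^3}{N^2}.
\label{eq:master}
\end{equation}
If $I$ contains all negative eigenvalues, Eq.~(\ref{eq:traces}) gives $\sigma\geq1-N/k^2$. The same equation gives $Nk\geq k^3+\lambda_NNk$, which is the standard bound on $\lambda_N$.

More can be said under the semicircle law. Take $I=\{a:\lambda_a<-3\sqrt k\}$. The other negative eigenvalues contribute at most $3\sqrt k\cdot Nk$ to the sum of absolute cubes, so
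\begin{equation}
\sigma\geq1-N/k^2-3N/k^{3/2}.
\end{equation}
Choose a continuous function $0\leq\psi(x)\leq x^2$ that equals $x^2$ on $[-2,2]$ and vanishes for $|x|\geq3$. The semicircle has second moment $1$, and thus
\begin{equation}
\eta\leq1-\frac1N\sum_a\psi(\lambda_a/\sqrt k)\to0 .
\end{equation}
If $k/N^{4/5}$ stays bounded away from zero along a subsequence, then $\sigma\geq1-o(1)$ there, and Eq.~(\ref{eq:master}) gives $\lambda_2/\sqrt k\to\infty$.

Suppose instead that the semicircle law holds and $\lambda_N\geq-D\sqrt k$ for a constant $D$. Let $\chi(x)$ be $x^3$ truncated to the range $[-D^3,D^3]$. This function is odd, bounded and continuous, and $x^3\geq\chi(x)$ for $x\geq-D$. Consequently
\begin{equation}
Nk-k^3\geq k^{3/2}\sum_{a\geq2}\chi(\lambda_a/\sqrt k)=o(Nk^{3/2}),
\end{equation}
which forces $k=o(N^{2/3})$. We have proved the following.

\begin{theorem}
\label{thm:lower}
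Every triangle network with $k^2>2N$ satisfies $\lambda_N\leq1-k^2/N$ and
\begin{equation}
\lambda_2\geq\left(1-\frac{N}{k^2}\right)\left(\frac12-\frac{N}{k^2}\right)\frac{k^3}{N^2}.
\label{eq:lambda2}
\end{equation}
For a sequence of triangle networks obeying the semicircle law, $\lambda_2=O(\sqrt k)$ implies $k=o(N^{4/5})$, and $\lambda_N=O(\sqrt k)$ implies $k=o(N^{2/3})$.
\end{theorem}

We now turn to weakly clustered networks with arbitrary degrees and with single edges, and look for an actual division into communities. We round matrices to partitions at random, in the manner of~\cite{goemans}; see~\cite{rst,glock} for related uses.

A vector $\mathbf z\in\{-1,1\}^N$ defines a partition with indicator matrix $(\mathbf J+\mathbf{zz}^T)/2$, so $\cE(\mathbf{zz}^T)-\cN(\mathbf{zz}^T)\leq2Q$. Deleting the diagonal of $\mathbf{zz}^T$ raises the left side by $\sum_i\omega_i^2\leq\max_i\omega_i\leq1/k$. Thus, if $\mathbf z$ is random and $\mathbf Z$ is the off-diagonal part of $\E\,\mathbf{zz}^T$, then
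\begin{equation}
\cE(\mathbf Z)-\cN(\mathbf Z)\leq Q^*:=2Q+1/k .
\end{equation}
Independent signs with means $y_i\in[-1,1]$ give
\begin{equation}
\cE(\mathbf{yy}^T)-\cN(\mathbf{yy}^T)\leq Q^* .
\label{eq:round1}
\end{equation}
Next, let $\mathbf W$ be positive semidefinite with entries in $[0,\varepsilon]$, where $\varepsilon\leq1$. Raise its diagonal entries to $1$, and take the signs of a centered Gaussian vector with this covariance. Then $Z_{ij}=(2/\pi)\arcsin W_{ij}$ for $i\neq j$. Since $x\leq\arcsin x\leq(1+\varepsilon)x$ on $[0,\varepsilon]$, we get
\begin{equation}
\cE(\mathbf W)-(1+\varepsilon)\cN(\mathbf W)\leq\frac\pi2Q^* .
\label{eq:round2}
\end{equation}

Assume $\phi>0$ and set
\begin{equation}
\varepsilon=\phi/200,\qquad L=N/(\varepsilon^2k)\geq1 .
\end{equation}
We shall show that $Q^*\geq\varepsilon^2/L^2=\varepsilon^6k^2/N^2$. If $k^2<N/\varepsilon^4$, this already follows from $Q^*\geq1/k$ and $k\leq N$. So let $k^2\geq N/\varepsilon^4$, and choose $V'=\{i:k_i\geq\varepsilon k\}$. For $i\in V'$,
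\begin{equation}
(\hat{\mathbf A}^2)_{ii}\leq\frac1{\varepsilon k}\leq L\omega_i .
\label{eq:diag}
\end{equation}
There are two cases.

Suppose first that $\theta\leq1-10\varepsilon$. The nodes outside $V'$ have total weight $\sum_{i\notin V'}\omega_i\leq\varepsilon$. The test vector $(\sqrt{\omega_i})_{i\in V'}$ then shows that $\hat{\mathbf A}$ has an eigenvalue of at least $1-2\varepsilon$. Also,
\begin{equation}
\Tr\hat{\mathbf A}^3\leq\frac{6N_\triangle}{(\varepsilon k)^3}\leq\frac{N}{\varepsilon^3k^2}\leq\varepsilon .
\end{equation}
Taking all negative eigenvalues in $I$, we find $\sigma\geq(1-2\varepsilon)^3-\varepsilon\geq1-7\varepsilon$, while $(1+\varepsilon)\theta\leq1-9\varepsilon$. By Eq.~(\ref{eq:diag}) the diagonal entries of $\mathbf X$, and hence all its entries, are at most $L^2$. Using Eq.~(\ref{eq:round2}) with $\mathbf W=\varepsilon\mathbf X/L^2$, together with Eq.~(\ref{eq:key}), we obtain
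\begin{equation}
Q^*\geq\frac2\pi\,\frac{\varepsilon}{L^2}\,(1-7\varepsilon)\,2\varepsilon\geq\frac{\varepsilon^2}{L^2}.
\end{equation}

Suppose now that $\theta>1-10\varepsilon\geq0.95$. Let $\mathbf x$ be a unit eigenvector for $-\theta$, and put $f_i=x_i/\sqrt{\omega_i}$ on $V'$ and $f_i=0$ elsewhere. Then $\sum_i\omega_if_i^2=1$ and $\cE(\mathbf{ff}^T)=-\theta$. Moreover, $\theta^2x_i^2\leq(\hat{\mathbf A}^2)_{ii}$, so $f_i^2\leq2L$. On each triangle we use
\[
(a+b)^2+(b+c)^2+(c+a)^2\geq a^2+b^2+c^2 .
\]
Because the triangles share no edges, this yields
\begin{equation}
2-2\theta=\sum_{i,j}\frac{A_{ij}}{2m}(f_i+f_j)^2\geq\sum_i\omega_i\phi_if_i^2 ,
\end{equation}
where $\phi_i=2t_i/k_i\in[0,1]$ (zero for isolated nodes) and $\sum_i\omega_i\phi_i=\phi$. Let $\bar f=\sum_i\omega_i|f_i|$. Writing $\bar f=|f_i|+(\bar f-|f_i|)$ and using the triangle inequality with weights $\omega_i\phi_i$, we get
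\begin{equation}
\bar f\sqrt\phi\leq\sqrt{20\varepsilon}+\sqrt{1-\bar f^2}.
\end{equation}
If $\bar f^2\geq1-20\varepsilon\geq0.9$, this would give $0.9\phi\leq80\varepsilon=0.4\phi$, which is false. Hence $\bar f^2<1-20\varepsilon$. Equation~(\ref{eq:round1}) with $y_i=|f_i|/\sqrt{2L}$ now gives
\begin{equation}
Q^*\geq\frac{\theta-\bar f^2}{2L}\geq\frac{5\varepsilon}{L}\geq\frac{\varepsilon^2}{L^2}.
\end{equation}
This settles both cases and proves the next statement, which is trivial for $\phi=0$.

\begin{theorem}
\label{thm:modularity}
Every weakly clustered network with mean degree $k$ and a fraction $\phi$ of its edges in triangles has modularity
\begin{equation}
Q\geq\frac12\left(\frac{\phi}{200}\right)^6\frac{k^2}{N^2}-\frac1{2k}.
\label{eq:Qlower}
\end{equation}
\end{theorem}

For fixed $\phi>0$, the last term is negligible when $k\gg N^{2/3}$. Erd\H os--R\'enyi graphs with $1\leq k\leq0.99N$ have modularity of order $k^{-1/2}$~\cite{mcdiarmid}. Thus, for $k\gg N^{4/5}$, all these weakly clustered networks are far more modular than a random graph of the same density, although $Q$ may still tend to zero. Some dependence on $\phi$ is necessary, since the balanced complete bipartite graph has $\phi=0$ and $Q=0$.

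\section{Examples}

We now construct networks showing that the exponents above cannot be improved. Like Conlon~\cite{conlon}, we start from a union of cliques with no triangles outside the cliques, and replace each clique with a random sparser graph. To go beyond $N^{2/3}$ we make three changes. We use a geometry with a very asymmetric spectrum, we expand each of its points into a block of many nodes, and we insert Ruzsa--Szemer\'edi graphs that are spread exactly evenly over the blocks.

For every prime power $q$ and $j\in\{1,2\}$ there is a generalized quadrangle of order $(q,q^j)$~\cite{payne}. It has $(q+1)(q^{j+1}+1)$ points and $(q^j+1)(q^{j+1}+1)$ lines. Each line has $r=q+1$ points, and each point is on $q^j+1$ lines. Two points share at most one line, and three pairwise collinear points lie on a common line. The adjacency matrix $\mathbf G$ of the collinearity graph has eigenvalues
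\begin{equation}
q(q^j+1),\qquad q-1,\qquad-(q^j+1),
\label{eq:gq}
\end{equation}
the first of which is simple.

We also need two results on random matrices. Let $\mathbf Y$ be a sum of independent, centered, real symmetric $d\times d$ matrices, each of norm at most $R$, with $d\geq2$. The matrix Bernstein inequality~\cite{tropp} states that
\begin{equation}
\E\|\mathbf Y\|\leq C\left(\sqrt{\|\E\mathbf Y^2\|\log d}+R\log d\right).
\label{eq:bernstein}
\end{equation}
Next, let $v^2$ be the supremum of $\E(\Tr\mathbf{FY})^2$ over symmetric $\mathbf F$ with $\|\mathbf F\|_F=1$. Suppose that, along a sequence with $d\to\infty$,
\begin{equation}
\|\E\mathbf Y^2-\mathbf I\|+v(\log d)^{3/2}+R(\log d)^2\to0 .
\label{eq:free}
\end{equation}
Then $\|\mathbf Y\|\leq2+o(1)$ with probability tending to one, and the mean spectral distribution of $\mathbf Y$ converges to the semicircle. This is the Gaussian theory of Bandeira, Boedihardjo and van Handel~\cite{bbvh}, extended to independent sums by Brailovskaya and van Handel (Secs.~2.2 and~2.3 of~\cite{bvh}).

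Let us first describe the graph to be placed on each line. A subset $S$ of a finite abelian group $\Gamma$ is \emph{progression-free} if $a+b=2c$ with $a,b,c\in S$ implies $a=b=c$. In particular, $a\mapsto2a$ is injective on $S$. The Ruzsa--Szemer\'edi graph $H(S)$ has node set $\{0,1,2\}\times\Gamma$ and is the union of the triangles
\begin{equation}
\{(0,x),\,(1,x+a),\,(2,x+2a)\},\quad x\in\Gamma,\ a\in S .
\label{eq:rs}
\end{equation}
Each edge determines $x$ and $a$. Any triangle has the form $(0,x)$, $(1,x+a)$, $(2,x+a+b)$ with $a+b=2c$ and $a,b,c\in S$, so it is one of those listed. Thus $H(S)$ is a triangle network of degree $2|S|$.

We take $\Gamma=\Z_r\times\Z_h$ with $r\geq3$ odd. Call $S$ \emph{$\nu$-uniform} if it has no element with first coordinate $0$, and exactly $\nu$ elements with each other first coordinate. We claim that, for an absolute constant $C_1$, a progression-free $\nu_0$-uniform set exists for every positive integer
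\begin{equation}
\nu_0\leq h\,e^{-C_1\sqrt{\log(rh)}} .
\label{eq:fibres}
\end{equation}
Indeed, Behrend's theorem~\cite{behrend}, applied to the integers in $[0,h/2)$, gives a progression-free set $T\subset\Z_h$ of size at least $he^{-C\sqrt{\log h}}$. The same holds in $\Z_r$. Taking $\lceil(1+\log r)e^{C\sqrt{\log r}}\rceil$ random translates of the latter set leaves fewer than one element of $\Z_r$ uncovered on average. Hence $\Z_r$ has a coloring $y\mapsto c(y)$ with that many colors and with progression-free color classes. By Eq.~(\ref{eq:fibres}), we can assign to the colors disjoint subsets $T_c\subset T$ of size $\nu_0$. The set
\begin{equation}
\{(y,b):y\neq0,\ b\in T_{c(y)}\}
\end{equation}
is $\nu_0$-uniform. In any progression within it, the three second coordinates coincide. So do the three colors, and therefore so do the three first coordinates. This proves the claim.

We divide the nodes of $H(S)$ into $r$ \emph{blocks} of size $w=3h$, according to their coordinate in $\Z_r$. Since $r$ is odd, multiplication by $\pm1$ or $\pm2$ permutes the nonzero residues. For a $\nu$-uniform $S$, each node thus has exactly $2\nu$ neighbors in every other block, and none in its own. Its degree is $\delta=2q\nu$.

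Now fix $\alpha\in(0,1]$ and $j\in\{1,2\}$, and put
\begin{equation}
\beta=\min\{\alpha/(2j),\,1-\alpha\}.
\end{equation}
Let $n\to\infty$. Choose for $q$ the least power of two not smaller than $n^\beta e^{\sqrt{\log n}}$, and set
\begin{equation}
\begin{gathered}
\nu=\lceil n^{\alpha-(j+1)\beta}\rceil,\qquad\kappa=\lceil\log^2n\rceil,\\
h=\lceil n^{1-(j+2)\beta}e^{(2C_1+1)\sqrt{\log n}}\rceil .
\end{gathered}
\label{eq:parameters}
\end{equation}
We have $0\leq\alpha-(j+1)\beta\leq1-(j+2)\beta$ and, for large $n$, $rh\leq n^2$. Hence $w\to\infty$, and Eq.~(\ref{eq:fibres}) holds with $\nu_0=\kappa\nu$. Let $S_0$ be a progression-free $\kappa\nu$-uniform set, and let $S\subset S_0$ be a $\nu$-uniform subset, to be specified shortly.

The network is assembled as follows. Replace every point of the quadrangle by a block of $w$ nodes. On each line, match its $r$ blocks with those of $H(S)$ in a fixed way, and insert a copy of $H(S)$ using a uniformly random bijection on each block. All these bijections, one for each incident pair of a point and a line, are independent.

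Different lines contribute different edges. Every triangle meets three distinct blocks, whose points are pairwise collinear, so it lies within the copy of $H(S)$ on a single line. The result is therefore always a triangle network, with
\begin{equation}
\begin{aligned}
N&=r(q^{j+1}+1)w=n\,e^{O(\sqrt{\log n})},\\
k&=(q^j+1)\delta=N^\alpha e^{O(\sqrt{\log N})},\\
\delta&=N^{\alpha-j\beta}e^{O(\sqrt{\log N})}.
\end{aligned}
\label{eq:sizes}
\end{equation}

To find its spectrum, let $\mathbf H$ and $\mathbf H_0$ be the adjacency matrices of $H(S)$ and $H(S_0)$. Let $\bar{\mathbf H}$ have entries $2\nu/w$ between different blocks and $0$ within blocks. We write $\mathbf H=\bar{\mathbf H}+\mathbf K+\mathbf K'$, where
\begin{equation}
\mathbf K=\mathbf H-\mathbf H_0/\kappa,\qquad\mathbf K'=\mathbf H_0/\kappa-\bar{\mathbf H}.
\end{equation}
In both $\mathbf K$ and $\mathbf K'$, the diagonal blocks vanish and every block has zero row and column sums. Within an off-diagonal block, each row has sum of squares
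\begin{equation}
\xi=2\nu(1-1/\kappa),\qquad\xi'=2\nu/\kappa-4\nu^2/w,
\label{eq:xi}
\end{equation}
respectively. Clearly $\|\mathbf K'\|\leq2\delta$.

The purpose of passing from $S_0$ to $S$ is to make $\|\mathbf K\|$ small. Split $S_0$ into $q\nu$ groups of $\kappa$ elements with equal first coordinate, and form $S$ by picking one element uniformly and independently from each group. Each element contributes a $2$-regular graph in Eq.~(\ref{eq:rs}). So $\mathbf K$ is a sum of $\delta/2$ independent centered matrices of norm at most $4$. By Eq.~(\ref{eq:bernstein}), we can fix $S$ once and for all so that
\begin{equation}
\|\mathbf K\|\leq C\sqrt\delta\log N .
\label{eq:Knorm}
\end{equation}

Let $\mathbf K_\ell$ and $\mathbf K'_\ell$ be the randomly relabeled copies of $\mathbf K$ and $\mathbf K'$ on the line $\ell$. With $\mathbf Y=\sum_\ell\mathbf K_\ell$ and $\mathbf Y'=\sum_\ell\mathbf K'_\ell$, we have
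\begin{equation}
\mathbf A=\frac{2\nu}{w}\,\mathbf G\otimes\mathbf J_w+\mathbf Y+\mathbf Y' .
\label{eq:split}
\end{equation}
Let $U$ be the space of vectors that are constant on blocks. Both $\mathbf Y$ and $\mathbf Y'$ vanish on $U$. By Eq.~(\ref{eq:gq}), the eigenvalues of $\mathbf A$ on $U$ are
\begin{equation}
k\ \text{(simple)},\qquad2\nu(q-1)<\delta,\qquad-k/q .
\label{eq:quotient}
\end{equation}
On $U^\perp$, which has dimension $d=N(1-1/w)$, the first term of Eq.~(\ref{eq:split}) vanishes instead.

We next verify Eq.~(\ref{eq:free}) for $\mathbf Y/\sqrt k$ on $U^\perp$. Let $\boldsymbol\Pi=\mathbf I_w-\mathbf J_w/w$. For a uniformly random permutation matrix $\mathbf R$ and vectors $\mathbf x,\mathbf y$ with zero sum, symmetry gives
\begin{equation}
\E\,\mathbf{Rx}=\mathbf 0,\qquad
\E\,\mathbf{Rx}(\mathbf{Ry})^T=\frac{\mathbf x^T\mathbf y}{w-1}\boldsymbol\Pi .
\label{eq:perm}
\end{equation}
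The first identity shows that $\E\mathbf K_\ell=\mathbf 0$, and that the off-diagonal blocks of $\E\mathbf K_\ell^2$ vanish. Each diagonal block of $\mathbf K^2$ has trace $q\xi w$, so by the second identity it averages to $q\xi w\boldsymbol\Pi/(w-1)$. Summing over the lines through a point, we obtain on $U^\perp$
\begin{equation}
\E\mathbf Y^2=(q^j+1)\frac{q\xi w}{w-1}\mathbf I=(1+o(1))k\,\mathbf I .
\label{eq:variance}
\end{equation}

To bound $v$, let $\mathbf F$ be symmetric, and write $\Tr\mathbf{FY}=2\sum\Tr\mathbf F_{pp'}^T\mathbf Y_{pp'}$, where the sum is over unordered pairs of collinear points and the subscripts denote blocks. Distinct terms are uncorrelated, since some permutation occurs in only one of them. Applying Eq.~(\ref{eq:perm}) to the rows and to the columns gives
\begin{equation}
\E(\Tr\mathbf F_{pp'}^T\mathbf Y_{pp'})^2
=\frac{\xi w}{(w-1)^2}\|\boldsymbol\Pi\mathbf F_{pp'}\boldsymbol\Pi\|_F^2 .
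\end{equation}
As $\xi\leq w$, it follows that $\E(\Tr\mathbf{FY})^2\leq8\|\mathbf F\|_F^2$. Together with Eq.~(\ref{eq:Knorm}), this shows that $\mathbf Y/\sqrt k$ has
\begin{equation}
v\leq\sqrt{8/k},\qquad R\leq C\log N/\sqrt q .
\end{equation}
Since $k\geq q\geq e^{\sqrt{\log n}}$, condition~(\ref{eq:free}) holds.

The spectral distribution also concentrates around its mean. Resampling one line changes $\mathbf Y$ by a matrix of rank at most $rw$. This changes the fraction of eigenvalues below any given level by at most $rw/d\leq2/(q^{j+1}+1)$. Summing over the lines, the Efron--Stein inequality shows that this fraction has variance $O(1/q)$. Hence the spectral distribution of $\mathbf Y/\sqrt k$ converges to the semicircle in probability.

It remains to treat $\mathbf Y'$. Replacing $\xi$ by $\xi'$ in the first equality of Eq.~(\ref{eq:variance}) gives $\|\E\mathbf Y'^2\|\leq2k/\kappa$. By Eq.~(\ref{eq:bernstein}) and Markov's inequality, with probability at least $1/2$,
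\begin{equation}
\|\mathbf Y'\|\leq o(\sqrt k)+C\delta\log N .
\end{equation}
Moreover, Eq.~(\ref{eq:xi}) gives $\|\mathbf Y'\|_F^2\leq Nk/\kappa=o(Nk)$ for every outcome. By the Hoffman--Wielandt inequality, adding $\mathbf Y'$ does not change the limiting density. Neither do the $N/w=o(N)$ eigenvalues in Eq.~(\ref{eq:quotient}). We can therefore select a sequence of outcomes that obeys the semicircle law and satisfies
\begin{equation}
\lambda_2\leq(2+o(1))\sqrt k+C\delta\log N .
\label{eq:upper}
\end{equation}
For $j=1$ we have $k/q\leq2\delta$, so the same bound holds for $|\lambda_N|$.

Finally, the exponent of $\delta$ in Eq.~(\ref{eq:sizes}) is
\begin{equation}
\alpha-j\beta=\max\{\alpha/2,\ (j+1)\alpha-j\}.
\end{equation}
If $j=2$ and $\alpha\leq4/5$, then $\beta=\alpha/4$ and
\begin{equation}
\delta^2/k\leq2\nu/q\leq4e^{-\sqrt{\log n}} .
\end{equation}
The last term of Eq.~(\ref{eq:upper}) is then $o(\sqrt k)$. Since the semicircle law implies $\lambda_2\geq(2-o(1))\sqrt k$, we arrive at the following result, whose two parts correspond to $j=2$ and $j=1$.

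\begin{theorem}
\label{thm:examples}
For every $\alpha\in(0,1]$ there is a sequence of triangle networks with $k=N^\alpha e^{O(\sqrt{\log N})}$ that obeys the semicircle law and satisfies
\begin{equation}
\begin{aligned}
\lambda_2&=(2+o(1))\sqrt k&&\text{if }\alpha\leq4/5,\\
\lambda_2&\leq(k^3/N^2)\,e^{O(\sqrt{\log N})}&&\text{if }\alpha\geq4/5 .
\end{aligned}
\end{equation}
There is also a sequence with $k$ of the same form that obeys the semicircle law and in which both $\lambda_2$ and $|\lambda_N|$ are at most $\max\{\sqrt k,k^2/N\}\,e^{O(\sqrt{\log N})}$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:examples} together prove Eq.~(\ref{eq:tradeoff}). By Eq.~(\ref{eq:Qupper}), the first sequence has $Q\leq(k/N)^2N^{o(1)}$ for $\alpha\geq4/5$, so the exponent in Theorem~\ref{thm:modularity} is sharp throughout this range. Equation~(\ref{eq:quotient}) shows how these networks pass the barrier at $N^{2/3}$. At $\alpha=4/5$ they have the eigenvalue $-k/q=-k^{3/4+o(1)}$, far below the band, while $\lambda_1$ is the only outlier above it. At $\alpha=1$, Eq.~(\ref{eq:upper}) gives $\lambda_2\leq ke^{-\sqrt{\log N}}$ for large $N$. Thus networks with Behrend-type density can still have vanishing $\lambda_2/k$.

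As a last example, we obtain the exact band edges on both sides near $k=N^{2/3}$. Here no blocks are needed. Take $j=1$, and let $q$ be an odd power of two, so that $3$ divides $r$. Choose a progression-free $S\subset\Z_{r/3}$ for which $\delta=2|S|$ satisfies
\begin{equation}
qe^{-C\sqrt{\log q}}\leq\delta\leq qe^{-\sqrt{\log q}} .
\end{equation}
Place $H(S)$ on the $r$ points of each line by an independent, uniformly random bijection. This gives a triangle network with $N=r(q^2+1)$ and $k=r\delta$. Its mean adjacency matrix $(\delta/q)\mathbf G$ has norm at most $2\delta$ on the space $\mathbf 1^\perp$ of vectors with zero sum, and $\delta=o(\sqrt k/\log^2N)$.

The centered contribution $\mathbf K_\ell$ of a line has zero diagonal, zero row sums, norm at most $2\delta$, and $\|\mathbf K_\ell\|_F^2=r\delta(1-\delta/q)$. By symmetry,
\begin{equation}
\E\mathbf K_\ell^2=\frac{r\delta(1-\delta/q)}{q}\,(\mathbf I_\ell-\mathbf J_\ell/r),
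\end{equation}
where $\mathbf I_\ell$ and $\mathbf J_\ell$ are the identity and all-ones matrices of the line. We have $\sum_\ell\mathbf I_\ell=r\mathbf I$, while $\sum_\ell\mathbf J_\ell=\mathbf G+r\mathbf I$ has norm $2q$ on $\mathbf 1^\perp$. So $\mathbf Y=\sum_\ell\mathbf K_\ell$ satisfies $\|\E\mathbf Y^2/k-\mathbf I\|\to0$ on that space.

The symmetric $r\times r$ matrices with zero diagonal and zero row sums form an irreducible representation of the symmetric group, of dimension $r(r-3)/2$. The covariance of $\mathbf K_\ell$ is therefore a scalar on this space, and the scalar is at most $2\delta/(r-3)$. Different lines occupy different entries, so $v\leq1/\sqrt k$ for $\mathbf Y/\sqrt k$ when $q$ is large. Condition~(\ref{eq:free}) thus holds on $\mathbf 1^\perp$, and the concentration argument above applies with $w=1$ and $d=N-1$. This proves our final statement.

\begin{theorem}
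\label{thm:twosided}
There is a sequence of triangle networks with $k\geq N^{2/3}e^{-C\sqrt{\log N}}$ that obeys the semicircle law and in which both $\lambda_2$ and $|\lambda_N|$ equal $(2+o(1))\sqrt k$.
\end{theorem}

\section{Conclusions}

We have determined how far the spectral picture of~\cite{peron} can be extended among regular networks with exactly one triangle per edge. The third moment of the modularity spectrum takes the predicted value precisely when $k=o(N^{1/2})$. A semicircle with $\lambda_1$ as its only outlier is possible up to $k=N^{2/3-o(1)}$. A semicircle with no further eigenvalue above the band is possible up to $k=N^{4/5-o(1)}$. The semicircle by itself survives up to $k=N^{1-o(1)}$. Beyond $N^{4/5}$, no method of generating such networks can keep $\lambda_2$ at the edge of the band. The leading eigenvalue $\lambda_1=k$ does not register this change, but the Laplacian gap $k-\lambda_2$ does.

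Some questions remain open. Our upper and lower bounds differ by factors $e^{O(\sqrt{\log N})}$, and we do not know how much of this loss is necessary. We have not examined whether the cubic correction in Eq.~(\ref{eq:cubic}) describes the bulk of our examples. Finally, if the semicircle law is not imposed, our results determine the exponent of the smallest $\lambda_2$ only for $\alpha\geq4/5$. For $2/3<\alpha<4/5$ it lies between $\max\{1-\alpha,3\alpha-2\}$ and $\alpha/2$, by~\cite{brst} and Theorems~\ref{thm:lower} and~\ref{thm:examples}. It would also be interesting to find the corresponding limits for networks built from longer cycles.

\end{document}
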